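\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qedd}{\hfill$\square$}

\title{Assignment without a Deficit in Thick Markets\\ with Private Seller Costs and Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study assignment problems in which both sides are privately informed. Each buyer knows her value for every object and the negative externalities that other matches impose on her when she is matched. Each seller knows his cost of serving every buyer. Traders are risk neutral, and the designer knows only a bound on these numbers. We construct a randomized mechanism that never runs a deficit and, in expectation over its lottery, is dominant strategy incentive compatible and individually rational. It obtains a fraction $1-O(\sqrt{\log k/k})$ of the surplus of any fractional assignment of thickness $k$, where thickness measures how widely trade is spread across partners. It is therefore asymptotically efficient in thick markets. For classes of markets that have no externalities and are closed under adding private transaction costs, thickness is also necessary: if any mechanism with the three properties is asymptotically efficient on the class, so is ours. Among affine maximizers with equal weights, the rate is optimal up to the logarithm. With interdependent valuations and conditionally i.i.d.\ signals that induce distinct beliefs, the same guarantee holds in equilibrium with an exponentially small deficit.
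\end{abstract}

\section{Introduction}

Consider an authority that wants to move spectrum from $n$ incumbent license holders to $n$ entrants. No two licenses are alike. An entrant's payoff depends on the license she obtains and on the interference caused by the other transfers. An incumbent's cost depends on which entrant he must accommodate. All of this is private information. The authority has no prior over it and no money with which to subsidize trade. Can it still realize almost all of the gains from trade?

\citet{DMP} study this problem when the sellers' costs are public. They show that VCG transfers for the buyers are then individually rational and produce no deficit, despite the externalities. In their closing discussion they single out private seller costs as a challenge for their approach. One can restore incentives by giving the sellers VCG transfers too, but then the budget fails. If every buyer values every object at $s$ and all costs are zero, each of the $2n$ traders must be left a rent of $s$. The deficit equals the entire surplus, however large the market.

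The usual remedies exclude a marginal trade, or a sample of traders, and use the excluded bids to set prices. They rely on goods that many traders buy and sell. In our problem each of the $n^2$ possible transactions is a separate good with one possible buyer and one possible seller, and its value depends on which other transactions take place.

We show that common goods are not needed. It suffices that a good outcome can be reached while spreading each trader over many partners. Let $M$ bound the valuations, costs and externalities. For a fractional assignment $x$, let $S(x)$ be the objective of the quadratic assignment problem evaluated at $x$. We call
\[
k(x)=\frac{S(x)}{M\sum_{i,j}x_{ij}^2}
\]
the \emph{thickness} of $x$. If every trader is spread evenly over $m$ partners and the net surplus per match is $s$, the thickness is $ms/M$, whatever the pattern of partnerships.

Theorem 1 gives a single randomized mechanism that is dominant strategy incentive compatible and individually rational for risk neutral traders, and has no deficit. These properties hold at every profile, thick or not. For every $x$ of thickness $k$, its expected surplus is at least $(1-O(\sqrt{\log k/k}))S(x)$. The mechanism is told neither $x$ nor $k$, and the bound does not depend on the number of traders or of kinds of goods. When externalities are absent, a simpler mechanism guarantees $(1-\sqrt{8/k})S(x)$.

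Theorem 2 shows that, without externalities, thickness is exactly the right condition. Take any class of such markets that is closed under adding a private transaction cost for each trader. Some sequence of mechanisms with our three properties has vanishing loss per trader on the class if and only if the class is thick. This identifies the classes in which the inefficiency found by \citet{MS} disappears in the limit, and one sequence of mechanisms serves for all of them. Theorem 3 shows that no affine maximizer with equal weights improves on the square root rate. Theorem 4 restores interdependent valuations, with conditionally i.i.d.\ signals as in \citet{DMP}. Honest reporting is then an equilibrium, and the deficit is exponentially small.

The mechanism maximizes surplus less a penalty for concentration. The penalty is a polynomial chosen so that the savings from removing the traders one at a time add up exactly to the marginal penalty for expanding all trade. This identity turns the first order condition for the scale of trade into the budget constraint. With externalities, however, the first order condition can fail, since a lottery that avoids interference by correlating matches may leave no room to expand. We exclude such lotteries, and we prove that every sufficiently diffuse assignment with some spare capacity can be carried out with nearly pairwise independent matches.

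\section{Related Work}

Without externalities, our environment is the assignment game of \citet{SS}. \citet{Leonard} shows how to elicit the preferences of one side. When both sides are strategic, \citet{DLM} relate the VCG deficit to the gaps between Walrasian prices. Two recent preprints study the budget of exactly efficient two-sided matching \citep{Networks,Unravel}; the second explicitly sets aside mechanisms that distort the matching. The connection between marginal contributions, constant returns and perfect competition is due to \citet{MO} and, for assignment models, \citet{GOZ}. It lies behind our converse results, together with the envelope arguments of \citet{Holm} and \citet{MS}.

\citet{McAfee} gives a prior-free, dominant strategy, asymptotically efficient mechanism without deficit for one homogeneous good. \citet{CS} and \citet{BCGZ} allow restrictions on trade or transaction costs, but these are public and each trader's private information is one number. The closest result with multidimensional types is that of \citet{SHA}. They obtain asymptotic efficiency with a fixed number of kinds of goods, gross substitutes valuations, and sellers who each supply one kind. Their error term grows exponentially with the number of kinds, and they show that their mechanism is manipulable when a seller can supply several kinds. Their mechanism is truthful for every outcome of its randomization and needs no bound on values; ours has neither feature. We know of no earlier prior-free, asymptotically efficient dominant strategy mechanism without deficit when both sides have private partner-specific payoffs, even without externalities. A different literature uses a prior to obtain a constant fraction of the gains from trade in all markets. \citet{BLWZ} and \citet{BCWWX} obtain one half with Bayesian mechanisms.

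Optimizing over a fixed set of lotteries is the maximal-in-distributional-range method of \citet{DD}. The use of a fee to trade efficiency for revenue in a large double auction appears in \citet{Tatur}. Our rounding lemma uses the monomer-dimer distributions and the path identity of \citet{HL}. \citet{KK} prove approximate independence of distant edges under these distributions, whereas we need it for all disjoint edges. Our treatment of signals is that of \citet{MP04,MP17} and \citet{DMP}, and we claim no novelty for it.

\section{Preliminaries}

\subsection{Traders and Payoffs}

There is a set $I$ of $n$ buyers and a set $J$ of $n$ sellers, and $N=I\cup J$. The letters $a,b,d$ denote traders on either side, and $e,f$ denote buyer-seller pairs. Two pairs are \emph{disjoint} if they have no trader in common. Sums over $(e,f)$ run over ordered couples of disjoint pairs. We write $\|\cdot\|$ for the 2-norm.

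Let $X$ be the set of \emph{fractional assignments}, that is, nonnegative $n\times n$ arrays whose row and column sums are at most one. Let $Z$ be the set of matchings, the 0-1 elements of $X$. By Birkhoff's theorem $X$ is the convex hull of $Z$. We set $x_{ji}=x_{ij}$, and $x_{ab}=0$ if $a$ and $b$ are on the same side. We write $x_a$ for the row or column of trader $a$, and $t_a=1-\sum_b x_{ab}$ for his spare capacity.

Buyer $i$ has a valuation $u_{ij}$ for the object of seller $j$, who has a cost $v_{ij}$ of supplying her. If the disjoint pairs $e$ and $f$ are both matched, the buyer in $e$ bears an externality cost $c_{ef}$. All these numbers lie in $[0,M]$. Payoffs from a matching $z$ are
\[
g_i(z)=\sum_{e\ni i}\Big[u_e-\sum_f c_{ef}z_f\Big]z_e,\qquad g_j(z)=-\sum_{e\ni j}v_ez_e .
\]
A \emph{market}, or profile, is a triple $\omega=(u,v,c)$. Put $s_e=u_e-v_e$ and, for $x\in X$,
\[
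S(x)=\sum_e s_ex_e-\sum_{e,f}c_{ef}x_ex_f .
\]
The efficient surplus is $W=\max_{z\in Z}S(z)$.

For a lottery $\mu\in\Delta(Z)$, let $x_e(\mu)=\E_\mu z_e$ and $y_{ef}(\mu)=\E_\mu z_ez_f$. Square brackets denote expected payoffs, so the expected surplus is
\[
S[\mu]=\sum_a g_a[\mu]=\sum_e s_ex_e(\mu)-\sum_{e,f}c_{ef}y_{ef}(\mu).
\]

\subsection{Informational Assumptions}

The numbers that enter $g_a$ are known only to trader $a$. The designer knows $n$ and $M$. Nobody is assumed to have a prior over markets. Traders are risk neutral and their utility is quasilinear in money. We introduce a common state and signals in Section 5.2.

\subsection{The implementation problem}

A \emph{mechanism} is a measurable map from reported profiles to a lottery $\mu$ and transfers $(T_a)_{a\in N}$ paid to the traders. The payoff of $a$ is $g_a[\mu]+T_a$.

\medskip\noindent\textbf{Definition 1}: A mechanism is \emph{admissible} if (i) an honest report maximizes each trader's payoff whatever the others report, (ii) an honest trader's payoff is always nonnegative, and (iii) $\sum_aT_a\le0$ at every profile.

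\medskip\noindent\textbf{Definition 2}: The \emph{thickness} of $x\in X$ with $S(x)>0$ is $k(x)=S(x)/(M\|x\|^2)$.

\section{The Mechanism}

\subsection{Preliminaries}

Fix a set of \emph{plans}. Each plan specifies a lottery $\mu$ and a real penalty $R$, and the set does not depend on the reports. An \emph{affine maximizer} (with equal weights) chooses a plan that maximizes $S[\mu]-R$ at the reported profile. Let $F$ be the maximum, and let $F_{-a}$ be the maximum over plans in which $a$ is never matched. Our mechanisms use the pivot transfers
\[
T_a=F-F_{-a}-g_a[\mu],
\]
computed from the reports.

The payoff of $a$ then equals his true $g_a[\mu]$, plus the reported payoffs of the others, less $R$ and $F_{-a}$. An unmatched trader has $g_a=0$, so $F_{-a}$ does not depend on $a$'s report. Hence honesty is dominant, and it yields $F-F_{-a}\ge0$. The mechanism is therefore admissible if and only if, at every profile,
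\begin{equation}\label{budget}
\sum_{a\in N}(F-F_{-a})\le S[\mu].
\end{equation}

\subsection{Penalties and plans}

For $\xi\in\mathbb R^n_+$, let $\xi^{-b}$ be $\xi$ with coordinate $b$ set to zero. Let $p_0=1$, and let $p_m(\xi)$ be the sum of $\xi_{b_1}\cdots\xi_{b_m}$ over all ordered $m$-tuples of distinct indices. Define the polynomials
\[
G=\sum_{m\ge0}p_m,\qquad H=1+\sum_{m\ge1}\frac{p_m}{m},
\]
\[
r_G(\xi)=\sum_b\xi_b^2\,G(\xi^{-b}),\qquad r_H(\xi)=\sum_b\xi_b^2\,H(\xi^{-b}).
\]
Both $r_G$ and $r_H$ are small when $\xi$ is diffuse and its sum is not too close to one.

\medskip\noindent\textbf{The simple mechanism} is for markets without externalities. Every lottery $\mu$ is a plan. With $x=x(\mu)$, its penalty is
\[
R_0(x)=M\sum_{a\in N}r_G(x_a).
\]

\noindent\textbf{The general mechanism} allows externalities. A plan consists of a number $\delta\in\{\frac14,\frac18,\frac1{16},\dots\}$ and a lottery whose probabilities satisfy
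\begin{equation}\label{range}
y_{ef}\ge(1-\delta/50)\,x_ex_f\quad\text{for all disjoint }e,f.
\end{equation}
With $\eta=10^{-5}\delta$, its penalty is
\[
R_\delta(x)=M\sum_{a\in N}\Big[r_G\Big(\frac{x_a}{1-\delta}\Big)+\frac{r_H(x_a)}{\eta}\Big].
\]

The maxima $F$ and $F_{-a}$ exist. For fixed $\delta$ the set of lotteries is compact and contains the no-trade lottery, whose objective is zero. The objective is also at most $Mn\|x\|-2M\|x\|^2/\eta\le Mn^2\eta/8$, which tends to zero with $\delta$. Ties are broken by any measurable rule.

\subsection{The Main Result}

\textbf{Theorem 1}: Fix any $n$ and $M$.

(i) The general mechanism is admissible. There is an absolute constant $C$ such that, in every market and for every $x\in X$ with $S(x)>0$, the chosen lottery $\mu$ satisfies
\[
S[\mu]\ge\Big(1-C\sqrt{\frac{\log(2+k)}{k}}\Big)S(x),\qquad k=k(x).
\]

(ii) On markets without externalities the simple mechanism is admissible, and for every such $x$ it satisfies $S[\mu]\ge(1-\sqrt{8/k})\,S(x)$.

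\medskip
The proof is in Section 6. We outline it here. At the chosen plan, write $S[\mu]=V-\Lambda$, where $V=\sum s_ex_e$ is the gross gain and $\Lambda=\sum c_{ef}y_{ef}$ is the externality cost.

\medskip\emph{Step 1}: We bound $F_{-a}$ from below by deleting $a$'s match. Each gain involves two traders and each externality involves four. The penalties are built so that the savings from these deletions sum to $x\cdot\nabla R$. Total rents are therefore at most $2V-4\Lambda-x\cdot\nabla R$.

\medskip\emph{Step 2}: The penalty keeps the chosen $x$ diffuse and leaves every trader some spare capacity. A rounding lemma then lets us expand all trade while the externality cost grows with elasticity at most three. Optimality gives $x\cdot\nabla R\ge V-3\Lambda$, and with Step 1 this is (\ref{budget}).

\medskip\emph{Step 3}: A slightly contracted thick assignment has a small penalty. Together with the rounding lemma, this gives the guarantee.

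\subsection{Remarks}

The guarantee in (i) can be written as
\begin{equation}\label{additive}
S[\mu]\ge S(x)-CM\sqrt{nh\log(2+n/h)}\qquad\text{whenever }h>0\text{ and }\|x\|^2\le h .
\end{equation}
This follows because $S(x)\le Mn$ and $h\log(2+n/h)$ increases in $h$. If $S(x)\le0$ it is trivial, since $S[\mu]\ge F\ge0$.

When $n=1$, the simple mechanism trades with probability $\max\{s,0\}/(4M)$ and balances the budget exactly. It is equivalent to offering, with probability $1/4$, a price drawn uniformly from $[0,M]$. It thus behaves like a random posted price \citep{HR} in a bilateral market and approaches efficiency as the market thickens.

\section{The problem for large $n$}

\subsection{Which markets permit efficiency}

Fix $M$. A \emph{class} $\mathcal F=(\mathcal F_n)$ specifies a set of markets for each $n$. A sequence of mechanisms is \emph{asymptotically efficient} on $\mathcal F$ if $\sup_{\omega\in\mathcal F_n}(W-S[\mu])/n\to0$.

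\medskip\noindent\textbf{Definition 3}: A class is \emph{thick} if, for every $\varepsilon>0$ and all large $n$, each market in $\mathcal F_n$ has an $x\in X$ with $S(x)\ge W-\varepsilon n$ and $\|x\|^2\le\varepsilon n$.

\medskip
Given a market $\omega$ without externalities and $\tau\in\mathbb R_+^N$, let $\omega^\tau$ be the market with valuations $\max\{u_{ij}-\tau_i,0\}$ and costs $\min\{v_{ij}+\tau_j,M\}$. A class is \emph{closed under transaction costs} if $\omega\in\mathcal F_n$ implies $\omega^\tau\in\mathcal F_n$ for all $\tau$. This says that the designer cannot rule out that some traders are more reluctant to trade. Some such assumption is needed for a converse, since a designer who knows the market has nothing to elicit.

\medskip\noindent\textbf{Theorem 2}: (i) The general mechanism is asymptotically efficient on every thick class.

(ii) Let $\mathcal F$ be a class of markets without externalities that is closed under transaction costs. If some sequence of admissible mechanisms is asymptotically efficient on $\mathcal F$, then $\mathcal F$ is thick. This holds even if the mechanisms are defined and admissible only for profiles in $\mathcal F$.

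\medskip
The following corollary gives two applications. In neither does the designer know the structure described.

\medskip\noindent\textbf{Corollary}: Consider the general mechanism.

(a) Suppose each trader has a characteristic in $[0,1]^D$, and that $u_e$, $v_e$ and $nc_{ef}$ are given by fixed Lipschitz functions of the characteristics of the traders involved. Then $(W-S[\mu])/n=O((\log n/n)^{1/(D+2)})$, uniformly over the characteristics.

(b) Suppose there are no externalities and the $s_e$ are drawn independently from a fixed distribution with $\Pr(s_e>0)>0$. Then $S[\mu]/W\to1$ in probability.

\medskip
Next we show that no other choice of plans and penalties improves on the square root.

\medskip\noindent\textbf{Theorem 3}: Fix $k_0$ and let $n$ be large enough. For every admissible affine maximizer with equal weights, whatever its transfers, there are a market without externalities and an $x$ with $S(x)=W$ and $k=k(x)\ge k_0$ such that
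\[
S[\mu]<\Big(1-\frac1{6\sqrt k}\Big)W.
\]

\subsection{Interdependent valuations}

Now let $u$, $v$ and $c$ depend on a state $\theta$ in a finite set $\Theta$. Each trader privately knows his own state-dependent payoff function. He also observes a signal $\sigma_a$ in a finite set. As in the large market model of \citet{DMP}, the state has a known full support prior, and given $\theta$ the signals are independent with a known full support distribution $Q(\cdot|\theta)$. These distributions do not vary with $n$. Let $\hat P(\cdot|\sigma_a)$ be the conditional distribution of another trader's signal. We assume that distinct signals give distinct $\hat P(\cdot|\sigma_a)$.

\medskip\noindent\textbf{Theorem 4}: In this model there is a mechanism, in which traders simultaneously report signals and payoff functions, with the following properties.

(i) If the others report their signals honestly, a fully honest report is optimal, whatever payoff functions they report. It yields a nonnegative expected payoff conditional on every signal profile.

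(ii) Under honest reporting, the guarantee of Theorem 1(i) holds at every signal profile, with surplus computed from the posterior given all signals.

(iii) At every profile of reports the deficit is at most $C_1e^{-c_1n}$, where $C_1,c_1>0$ depend only on $M$, the prior and $Q$.

\section{Proof of Theorem 1}

\subsection{Preparatory Lemmas}

\textbf{Lemma A}: Let $\xi\in\mathbb R^n_+$ and $t=1-\sum_b\xi_b$.

(i) For $r=r_G$ and for $r=r_H$, we have $\xi\cdot\nabla r(\xi)=r(\xi)+\sum_b[r(\xi)-r(\xi^{-b})]$.

(ii) If $t>0$, then $r_G(\xi)\le\|\xi\|^2/t$ and $r_H(\xi)\le\|\xi\|^2(1+\log(1/t))$.

(iii) $\partial_br_G(\xi)=1+(\xi_b-t)G(\xi^{-b})$.

(iv) Let $\eta>0$. Suppose $t\ge4\eta$, and $\partial_br_H(\xi)\le\eta$ whenever $\xi_b>0$. Then $\max_b\xi_b\le\eta/2$ and $\|\xi\|^2\le3\eta t$.

\medskip\noindent\textbf{Proof}: (i) A monomial of $r$ that contains $m$ distinct variables has degree $m+1$. Both sides multiply it by $m+1$.

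(ii) Use $p_m\le(1-t)^m$ and sum the series.

(iii) From the definition,
\[
\sum_b\xi_bp_m(\xi^{-b})=p_{m+1}(\xi),\qquad \partial_bp_{m+1}(\xi)=(m+1)p_m(\xi^{-b}).
\]
The first identity gives $\sum_b\xi_bG(\xi^{-b})=G(\xi)-1$. Since $G$ is multilinear, $G(\xi^{-b})=G(\xi)-\xi_b\partial_bG(\xi)$. Therefore
\begin{equation}\label{Gid}
\sum_b\xi_b^2\,\partial_bG(\xi)=1-tG(\xi).
\end{equation}
For $d\ne b$, the second identity shows that the derivative of $G(\xi^{-d})$ with respect to $\xi_b$ equals $(\partial_dG)(\xi^{-b})$. Applying (\ref{Gid}) at $\xi^{-b}$ gives
\[
\partial_br_G(\xi)=2\xi_bG(\xi^{-b})+1-(t+\xi_b)G(\xi^{-b}).
\]

(iv) Since $p_{m+m'}\le p_mp_{m'}$, we have $\partial_bG\le\sum_m(m+1)p_m\le G^2$. So (\ref{Gid}) gives $1\le tG+\|\xi\|^2G^2$, which for $t\ge0$ implies
\begin{equation}\label{Glow}
G(\xi)\ge 1/(t+\|\xi\|).
\end{equation}
Next, $\partial_bH(\xi)=G(\xi^{-b})$, so
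\[
\partial_br_H(\xi)=2\xi_bH(\xi^{-b})+\sum_{d\ne b}\xi_d^2\,G(\xi^{-b,-d}).
\]
As $H\ge1$, every coordinate is at most $\eta/2$. If $\xi\ne0$, choose $b$ with $\xi_b>0$ and apply (\ref{Glow}) at each $\xi^{-b,-d}$. This gives $\|\xi\|^2-\eta^2/4\le\eta(t+\eta+\|\xi\|)$. Using $\eta\|\xi\|\le(\eta^2+\|\xi\|^2)/2$, we obtain $\|\xi\|^2\le2\eta t+\frac72\eta^2\le3\eta t$. \qedd

\bigskip\noindent\textbf{Lemma B}: Let $\eta>0$, and suppose that $x\in X$ satisfies
\[
x_e\le\eta,\qquad\|x_a\|^2\le\eta t_a,\qquad t_a\ge5000\eta
\]
for all $e$ and $a$. Then there is a lottery with marginals $x$ such that $|y_{ef}-x_ex_f|\le250\eta\,x_ex_f$ for all disjoint $e,f$.

\medskip\noindent\textbf{Proof}: The point $x$ is interior to the convex hull of the matchings contained in its support. Hence the lottery of maximum entropy with marginals $x$ gives positive probability to all of these matchings. By the Lagrange conditions it has the product form
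\[
\mu(z)\propto\prod_{e\in z}\lambda_e,
\]
where $\lambda_e=0$ off the support of $x$. We show that this lottery works.

Let $Y_a$ indicate that $a$ is unmatched, so $\E Y_a=t_a$. Put $\hat Y_a=Y_a/t_a-1$ and, for distinct traders,
\[
\gamma_{ab}=\E\hat Y_a\hat Y_b,\qquad\gamma_{abd}=\E\hat Y_a\hat Y_b\hat Y_d,\qquad\Gamma=\max_{a\ne b}|\gamma_{ab}| .
\]
Let $q(A)$ be the probability that all traders in $A$ are unmatched. Deleting pairs from a matching shows that $x_e=\lambda_eq(e)$ and $y_{ef}=\lambda_e\lambda_fq(e\cup f)$. Conditioning on some traders being unmatched gives a product form lottery, with the same $\lambda$, on the remaining traders.

\medskip\emph{Step 1}: Every product form lottery has $\gamma_{ab}\ge0$ when $a$ and $b$ are on opposite sides, and satisfies
\begin{equation}\label{HLfacts}
\sum_{b\ne a}t_b|\gamma_{ab}|\le1-t_a,\qquad\gamma_{abd}^2\le4|\gamma_{ab}\gamma_{ad}\gamma_{bd}|.
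\end{equation}
These facts follow from the path identity of \citet{HL}; compare \citet{Branden} and \citet{SZ} for the second inequality. We include the argument.

Let $\phi=1+\beta\hat Y_d$ with $\beta$ real, so that $\E\phi=1$. Draw $z$ and $z'$ independently, and let primes denote evaluation at $z'$. Then
\begin{equation}\label{tilt}
\E[\phi\phi'\,Y_a(Y_b-Y_b')]=t_at_b(\gamma_{ab}+\beta\gamma_{abd}-\beta^2\gamma_{ad}\gamma_{bd}).
\end{equation}
The integrand vanishes unless $b$ is an end of a path component $P$ of the symmetric difference of $z$ and $z'$. Exchanging the two matchings along $P$ preserves $\mu(z)\mu(z')\phi\phi'$ and reverses the sign of $Y_b-Y_b'$. It preserves $Y_a$ unless $a$ is the other end of $P$. So all terms cancel except those in which $P$ joins $a$ to $b$ and $a$ is unmatched in $z$.

In the remaining terms $P$ determines both matchings on its own traders. The factor $Y_b-Y_b'$ is $+1$ if $a$ and $b$ are on opposite sides and $-1$ otherwise. Off $P$, the two matchings range independently over all matchings of the other traders. Thus, for fixed $P$, the sum of $\mu(z)\mu(z')\phi\phi'$ is $\prod_{e\in P}\lambda_e$ times a square. (If $d$ lies on $P$, then $\phi\phi'=(1-\beta)^2$.)

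It follows that the polynomial in (\ref{tilt}) never changes sign, so its discriminant is nonpositive. This is the second inequality in (\ref{HLfacts}). Taking $\phi=1$ gives the sign of $\gamma_{ab}$. It also shows that $t_at_b|\gamma_{ab}|$ is the probability that $Y_a=1$, $Y_a'=0$ and the path from $a$ ends at $b$. These events are disjoint as $b$ varies, and their total probability is at most $t_a(1-t_a)$. This proves the first inequality.

\medskip\emph{Step 2}: We claim that $\Gamma\le1/2500$. Write $q(d|A)$ for the probability that $d$ is unmatched given that the traders in $A$ are. Since $b$ is either unmatched or matched to some $d$,
\[
\frac1{t_b}=1+\sum_d\lambda_{bd}\,q(d|b),\qquad\frac1{q(b|a)}=1+\sum_{d\ne a}\lambda_{bd}\,q(d|a,b).
\]
The first inequality in (\ref{HLfacts}), applied conditionally on $b$ being unmatched, says that
\[
q(a|b)+\sum_{d\ne a,b}|q(d|a,b)-q(d|b)|\le1 .
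\]
So the two reciprocals differ by at most $\max_d\lambda_{bd}$. For $b$ and $d$ on opposite sides, $\gamma_{bd}\ge0$ gives $\lambda_{bd}\le x_{bd}/(t_bt_d)\le1/(5000t_b)$. As $q(b|a)=t_b(1+\gamma_{ab})$, we get $|\gamma_{ab}|/(1+\gamma_{ab})\le1/5000$, and the claim follows.

\medskip\emph{Step 3}: We claim that $\Gamma\le12\eta$. We may assume $\Gamma\ge8\eta$. Choose $a$ with $\max_{b\neq a}|\gamma_{ab}|=\Gamma$. For $b\ne a$, multiply $Y_b=1-\sum_dz_{bd}$ by $\hat Y_a$ and take expectations. We have $\E\hat Y_az_{ab}=-x_{ab}$. For $d\ne a$ on the side opposite to $b$,
\[
\E\hat Y_az_{bd}=\lambda_{bd}\,\E\hat Y_aY_bY_d=w_{bd}(\gamma_{ab}+\gamma_{ad}+\gamma_{abd}),
\]
where $w_{bd}=\lambda_{bd}t_bt_d=x_{bd}/(1+\gamma_{bd})$ lies between $(1-\Gamma)x_{bd}$ and $x_{bd}$. Hence
\[
\Big(t_b+\sum_{d\ne a}w_{bd}\Big)\gamma_{ab}=x_{ab}-\sum_{d\ne a}w_{bd}(\gamma_{ad}+\gamma_{abd}).
\]
The coefficient on the left is at least $1-\Gamma-\eta$, and $|\gamma_{abd}|\le2\Gamma^{3/2}$ by (\ref{HLfacts}). Therefore
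\begin{equation}\label{subh}
|\gamma_{ab}|\le x_{ab}+\sum_{d\ne a}x_{bd}|\gamma_{ad}|+4\Gamma^{3/2}.
\end{equation}

Let $\Omega=\{b\ne a:|\gamma_{ab}|>\Gamma/2\}$. By (\ref{HLfacts}), $\sum_{b\in\Omega}t_b\le2/\Gamma$. The hypotheses then give
\[
|\Omega|\le\frac1{2500\,\Gamma\eta},\qquad\sum_{b\in\Omega}\|x_b\|^2\le\frac{2\eta}\Gamma\le\frac14 .
\]
In particular, the matrix $(x_{bd})_{b,d\in\Omega}$ has operator norm at most $1/2$. For $b\in\Omega$ put $\psi_b=|\gamma_{ab}|-\Gamma/2$. Since $\sum_dx_{bd}\le1$, (\ref{subh}) implies
\begin{equation}\label{level}
0\le\psi_b\le x_{ab}+\sum_{d\in\Omega}x_{bd}\psi_d+4\Gamma^{3/2}.
\end{equation}
Taking norms, and using $\|x_a\|\le\sqrt\eta$,
\[
\|\psi\|\le2\Big(\sqrt\eta+4\Gamma^{3/2}\sqrt{|\Omega|}\Big)\le2\sqrt\eta+\frac{8\Gamma}{50\sqrt\eta}.
\]
Now apply (\ref{level}) at a trader $b$ with $\psi_b=\Gamma/2$. The Cauchy-Schwarz inequality and Step 2 give
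\[
\frac\Gamma2\le\eta+\sqrt\eta\,\|\psi\|+\frac{4\Gamma}{50}\le3\eta+\frac{12\Gamma}{50}.
\]
This proves the claim.

\medskip\emph{Step 4}: Conditioning on $d$ being unmatched replaces $\gamma_{ab}$ by
\[
\frac{\gamma_{ab}+\gamma_{abd}-\gamma_{ad}\gamma_{bd}}{(1+\gamma_{ad})(1+\gamma_{bd})}.
\]
By (\ref{HLfacts}), this is at most $\Gamma/(1-\sqrt\Gamma)^2$ in absolute value. So each conditioning at most doubles $\Gamma$, as long as $\Gamma\le1/16$. For disjoint $e=\{a,b\}$ and $f=\{a',b'\}$, a telescoping product gives
\[
\frac{q(e\cup f)}{q(e)q(f)}=(1+\gamma_{aa'})(1+\gamma_{ab'|a'})(1+\gamma_{ba'|a})(1+\gamma_{bb'|a,a'}),
\]
where the traders after a bar are conditioned to be unmatched. The four $\gamma$'s sum in absolute value to at most $9\Gamma\le108\eta<1$. The product is therefore within $250\eta$ of one. Multiplying it by $x_ex_f$ gives $y_{ef}$. \qedd

\subsection{Proof of Theorem 1}

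Parts 1 to 4 prove (i), and Part 5 proves (ii). In Parts 1 to 3, $(\delta,\mu)$ is the chosen plan, $x$ and $y$ are its probabilities, $V=\sum s_ex_e$ and $\Lambda=\sum c_{ef}y_{ef}$.

\medskip\emph{Part 1}: We first bound the rents. Let $\mu^{-a}$ draw a matching from $\mu$ and delete the pair containing $a$, if there is one. Let $x^{-a}$ be its marginals. Deletion either leaves an inequality in (\ref{range}) unchanged or makes both sides zero, so $(\delta,\mu^{-a})$ is a plan. Hence
\[
F-F_{-a}\le S[\mu]-S[\mu^{-a}]-\big(R_\delta(x)-R_\delta(x^{-a})\big).
\]
Each term of $V$ is deleted for two traders and each term of $\Lambda$ for four, so $\sum_a(S[\mu]-S[\mu^{-a}])=2V-4\Lambda$.

Write $R_\delta(x)=\sum_ar(x_a)$. The identity in Lemma A(i) is preserved by rescaling the argument and by linear combinations, so it holds for $r$. Deleting $a$ sets $x_a$ to zero and sets one coordinate to zero for each trader on the other side. Therefore
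\[
\sum_a\big(R_\delta(x)-R_\delta(x^{-a})\big)=\sum_a\Big(r(x_a)+\sum_b[r(x_a)-r(x_a^{-b})]\Big)=x\cdot\nabla R_\delta(x).
\]
We conclude that
\begin{equation}\label{rents}
\sum_a(F-F_{-a})\le2V-4\Lambda-x\cdot\nabla R_\delta(x).
\end{equation}

\emph{Part 2}: Next we show that $x$ is diffuse. Suppose we delete the pair $e$ from the realized matching with a small independent probability $\iota$. This multiplies $x_e$ and every $y_{ef}$ by $1-\iota$, so it preserves (\ref{range}). It lowers expected surplus by at most $M\iota x_e$. Optimality therefore implies
\begin{equation}\label{foc}
\partial_eR_\delta(x)\le M\quad\text{whenever }x_e>0 .
\end{equation}
All coefficients of $r_G$ and $r_H$ are nonnegative. So if $x_{ab}>0$, then $(\partial_br_G)(x_a/(1-\delta))\le1$ and $\partial_br_H(x_a)\le\eta$. By Lemma A(iii), the first inequality forces the coordinates of $x_a/(1-\delta)$ to sum to less than one. Lemma A(iv) then applies. Thus any $x\in X$ satisfying (\ref{foc}) has
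\begin{equation}\label{diffuse}
t_a\ge\delta,\qquad x_e\le\eta/2,\qquad\|x_a\|^2\le3\eta t_a\qquad\text{for all }a\text{ and }e.
\end{equation}

\emph{Part 3}: We now expand trade. Put $h=\delta/2\le1/8$ and $x'=(1+h)x$. By (\ref{diffuse}),
\[
t_a'\ge t_a-h\ge t_a/2\ge50000\eta,\qquad x_e'\le\eta,\qquad\|x_a'\|^2\le4\eta t_a\le8\eta t_a'.
\]
Lemma B, with $8\eta$ in place of $\eta$, gives a lottery $\mu'$ with marginals $x'$ and relative error at most $2000\eta=\delta/50=h/25$. Using (\ref{range}),
\[
y'_{ef}\le(1+h/25)(1+h)^2x_ex_f\le(1+3h)(1-h/25)\,x_ex_f\le(1+3h)\,y_{ef}.
\]
For $\iota\in[0,1]$, the mixture $(1-\iota)\mu+\iota\mu'$ has marginals $(1+\iota h)x$. It satisfies (\ref{range}), because $\mu$ and $\mu'$ do and $1-\iota+\iota(1+h)^2\ge(1+\iota h)^2$. Its expected surplus is at least $S[\mu]+\iota h(V-3\Lambda)$. Letting $\iota\to0$, optimality gives
\[
x\cdot\nabla R_\delta(x)\ge V-3\Lambda .
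\]
By (\ref{rents}), total rents are at most $V-\Lambda=S[\mu]$. This is (\ref{budget}), so the mechanism is admissible.

\medskip\emph{Part 4}: To prove the guarantee, fix any $x\in X$ with $S(x)>0$ and any permitted $\delta$. Let $\hat x$ maximize
\[
\Phi(x')=\sum_es_ex'_e-(1+\delta/50)\sum_{e,f}c_{ef}x'_ex'_f-R_\delta(x')
\]
over $x'\in X$. Any positive coordinate of $\hat x$ can be lowered, so $\hat x$ satisfies (\ref{foc}) and hence (\ref{diffuse}). Lemma B, again with $8\eta$, gives a lottery with marginals $\hat x$ that satisfies (\ref{range}) and has objective at least $\Phi(\hat x)$. Penalties are nonnegative, so
\[
S[\mu]\ge F\ge\Phi(\hat x)\ge\Phi(px),\qquad\text{where }p=(1-\delta)^2.
\]
Since $p(1+\delta/50)\le1$, we have $\Phi(px)\ge pS(x)-R_\delta(px)$. By Lemma A(ii) and $\sum_a\|x_a\|^2=2\|x\|^2$,
\[
R_\delta(px)\le2M\|x\|^2\Big(\frac1\delta+\frac{1+\log(1/\delta)}\eta\Big)\le4\cdot10^5\,M\|x\|^2\,\frac{\log(1/\delta)}\delta .
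\]
Therefore
\[
S[\mu]\ge\Big(1-2\delta-4\cdot10^5\,\frac{\log(1/\delta)}{\delta k}\Big)S(x).
\]
Let $\delta^*=\sqrt{\log(2+k)/k}$. If $\delta^*\le1/4$, choose a permitted $\delta$ in $(\delta^*/2,\delta^*]$. Then $1/\delta\le2\sqrt k\le2+k$, and the factor in parentheses is at least $1-10^6\delta^*$. If $\delta^*>1/4$, that bound holds because $S[\mu]\ge0$. This proves (i) with $C=10^6$.

\medskip\emph{Part 5}: For the simple mechanism, (\ref{rents}) and (\ref{foc}) hold at the chosen marginals $x$ by the same arguments, with $\Lambda=0$ and $R_0$ in place of $R_\delta$. By (\ref{foc}) and Lemma A(iii), every $t_a$ is positive. So $(1+\iota)x\in X$ for small $\iota>0$, and some lottery has these marginals. Optimality gives $x\cdot\nabla R_0(x)\ge V$, and (\ref{budget}) follows.

Now take any $x\in X$ with $S(x)>0$ and any $\delta\in(0,1)$. A lottery with marginals $(1-\delta)x$ has objective at least $(1-\delta)S(x)-2M\|x\|^2/\delta$, by Lemma A(ii). If $k>8$, take $\delta=\sqrt{2/k}$. If $k\le8$, the claim is trivial. \qedd

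\section{Proof of Theorem 2}

\subsection{Sufficiency and the Corollary}

On a thick class, (\ref{additive}) bounds $(W-S[\mu])/n$ by $\varepsilon+CM\sqrt{\varepsilon\log(2+1/\varepsilon)}$ for all large $n$. This proves (i).

For part (a) of the Corollary, cut $[0,1]^D$ into $m^D$ equal cells, and group the buyers and the sellers by cell. Let $z$ be an efficient matching, with $n_{AB}$ matches between buyer group $A$ and seller group $B$. Set $x_{ij}=n_{AB}/(|A||B|)$ for $i\in A$ and $j\in B$. Then $x\in X$ and
\[
\|x\|^2=\sum_{A,B}\frac{n_{AB}^2}{|A||B|}\le\sum_{A,B}\frac{n_{AB}}{|A|}\le m^D .
\]
Moving every characteristic to the center of its cell changes $S(x)$ and $S(z)$ by $O(n/m)$. After this move the linear parts of $S(x)$ and $S(z)$ agree. The quadratic parts would agree if the sums included couples $(e,f)$ that are not disjoint. Those couples have total weight at most $2n$ and coefficients $O(1/n)$. Hence $S(x)\ge W-O(n/m+1)$. Now apply (\ref{additive}) with $h=m^D$ and $m=\lceil(n/\log n)^{1/(D+2)}\rceil$.

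For part (b), let $\bar s>0$ be the essential supremum of $s_e$, and fix a small $\varepsilon>0$. Call $e$ good if $s_e>\bar s-\varepsilon$; this has probability $p>0$. By Chernoff's bound, with probability tending to one every trader belongs to between $(1-\varepsilon)pn$ and $(1+\varepsilon)pn$ good pairs. Give each good pair weight $1/((1+\varepsilon)pn)$. Then $\|x\|^2\le1/p$ and $S(x)\ge n(\bar s-\varepsilon)(1-\varepsilon)/(1+\varepsilon)$, while $W\le n\bar s$. Apply (\ref{additive}) and let $\varepsilon\to0$. \qedd

\subsection{Necessity}

The idea is that efficiency without a deficit forces approximately constant returns to the number of traders. Averaging the efficient matchings of small random submarkets then produces a diffuse assignment that is nearly efficient.

Let $L_n=o(n)$ be the supremum of the mechanism's loss on $\mathcal F_n$, and fix $\omega\in\mathcal F_n$. Fix $\alpha>0$, and let $(\zeta_a)$ be independent with distribution function $\zeta^\alpha$ on $[0,1]$. For $\kappa\ge M$, put $\tau=\kappa\zeta$ and
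\[
\Psi(\kappa)=\E\max_{z\in Z}\sum_{i,j}(s_{ij}-\tau_i-\tau_j)z_{ij}.
\]
Call the pair $(i,j)$ \emph{truncated} if $\tau_i>u_{ij}$ or $\tau_j>M-v_{ij}$. In $\omega^\tau$, an untruncated pair has surplus $s_{ij}-\tau_i-\tau_j$. For a truncated pair, both its surplus and this number are nonpositive. So $\Psi(\kappa)$ is the expected efficient surplus of $\omega^\tau$.

\medskip\emph{Part 1}: We claim that, for $h\in(0,1)$,
\begin{equation}\label{step}
\Psi\big(\kappa(1+h/\alpha)\big)\ge(1-h)\Psi(\kappa)-L_n .
\end{equation}
Run the mechanism at $\omega^\tau$, and let $\tilde z$ be its matching with the truncated pairs removed. Let $m_a(\tau)$ be the probability that $a$ is matched in $\tilde z$, and let $U_a(\tau)\ge0$ be his payoff. A trader with transaction cost $\tau_a-\iota$, where $\iota>0$, who reports as if it were $\tau_a$ obtains at least $U_a(\tau)+\iota m_a(\tau)$. So $U_a$ is nonincreasing in $\tau_a$, with derivative at most $-m_a$ almost everywhere. Hence
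\[
U_a(\tau)\ge\int_{\tau_a}^\kappa m_a(\tau_a',\tau_{-a})\,d\tau_a',
\]
and by Fubini's theorem $\E U_a\ge\E[\tau_am_a]/\alpha$.

Put $V=\E\sum_es_e\tilde z_e$ and $B=\E\sum_a\tau_am_a$. The mechanism's expected surplus is at most $V-B$, so $V-B\ge\Psi(\kappa)-L_n$. There is no deficit, so the traders' payoffs sum to at most the surplus, and $B/\alpha\le V-B$. Using $\tilde z$ as a candidate matching at the larger transaction costs gives
\[
\Psi\big(\kappa(1+h/\alpha)\big)\ge V-B-hB/\alpha\ge(1-h)(V-B).
\]
This proves (\ref{step}).

\medskip\emph{Part 2}: Fix $T>0$ and an integer $m>T$. Put $h=T/m$ and $\kappa=M(1+h/\alpha)^m$. Applying (\ref{step}) $m$ times, starting from $M$, gives
\[
\Psi(\kappa)\ge(1-h)^m\Psi(M)-mL_n .
\]
Also $\Psi(M)\ge W-2\alpha Mn$, since $\E\zeta_a\le\alpha$.

Let $A=\{a:\kappa\zeta_a\le M\}$. Each trader belongs to $A$ independently with probability $p=(1+h/\alpha)^{-\alpha m}$. Let $z^A$ maximize the surplus in $\omega$ among matchings of the traders in $A$. A pair with a trader outside $A$ has $s_{ij}-\tau_i-\tau_j<0$, so $\Psi(\kappa)\le\E S(z^A)$.

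Define $x=\E z^A/p$. A trader is matched in $z^A$ with probability at most $p$, and a pair with probability at most $p^2$. Hence $x\in X$, every $x_e\le p$, and
\[
\|x\|^2\le pn,\qquad S(x)\ge\frac{(1-h)^m}p\,(W-2\alpha Mn)-\frac{mL_n}p .
\]
As $m\to\infty$, we have $p\to e^{-T}$ and $(1-h)^m/p\to1$. Given $\varepsilon$, choose $\alpha$ small and $T$ large, then $m$ large, and finally $n$ large. Since $0\le W\le Mn$, none of these choices need depend on $\omega$. So $\mathcal F$ is thick. \qedd

\section{Proof of Theorem 3}

For $A\subseteq N$ and $s\in[0,M]$, define a market $\omega(A,s)$ without externalities as follows. Buyers in $A$ value every object at $s$, and the other buyers value every object at zero. Sellers in $A$ have all costs zero, and the other sellers have all costs $M$. Let $F(A,s)$ be the maximized objective in this market.

Along a segment of reports of trader $a$, his payoff and the maximized objective are Lipschitz convex functions with a common subgradient at every point. They therefore differ by a constant. Individual rationality at $\omega(A\setminus a,s)$ then shows that the payoff of $a\in A$ at $\omega(A,s)$ is at least $F(A,s)-F(A\setminus a,s)$.

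The function $F(A,\cdot)$ is also Lipschitz and convex. Wherever it is differentiable, its derivative is the expected number of matched buyers in $A$. As there is no deficit, for almost every $s$,
\begin{equation}\label{euler}
\sum_{a\in A}[F(A,s)-F(A\setminus a,s)]\le S[\mu]\le s\,\partial_sF(A,s).
\end{equation}

Let $A_p$ contain each trader independently with probability $p\in[\frac12,1]$, and put $\varphi(p)=\E F(A_p,M/(2p))$. For almost every $p$, the number $p\varphi'(p)$ is the expectation of the first expression in (\ref{euler}) less the last, at $A=A_p$ and $s=M/(2p)$. Hence $\varphi(1)\le\varphi(1/2)$.

Normalize the penalties so that $F(N,0)=0$. Then $F(A,M)$ is at most the efficient surplus $M\min\{|A\cap I|,|A\cap J|\}$. By the central limit theorem,
\begin{equation}\label{upper}
F(N,M/2)\le M\,\E\min\{|A_{1/2}\cap I|,|A_{1/2}\cap J|\}=\frac{Mn}2-(1+o(1))M\sqrt{\frac n{4\pi}} .
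\end{equation}

In $\omega(N,s)$ the assignment $x_{ij}=1/n$ has $S(x)=W=ns$ and thickness $k=ns/M$. Suppose the conclusion of the theorem fails in all these markets. Then $\partial_sF(N,s)\ge n-\frac16\sqrt{nM/s}$ for almost all $s\ge Mk_0/n$, and the derivative is nonnegative for smaller $s$. Integrating gives
\[
F(N,M/2)\ge\frac{Mn}2-M\sqrt{\frac n{18}}-Mk_0 .
\]
Since $4\pi<18$, this contradicts (\ref{upper}) for large $n$. \qedd

\section{Proof of Theorem 4}

Let $\rho(\sigma')$ be the posterior on $\Theta$ computed from the reported signals $\sigma'$. The designer averages the reported payoff functions under $\rho(\sigma')$ and runs the general mechanism on the result. For each trader $a$ fix another trader $a^+$. Trader $a$ also receives the spherical reward
\[
\varepsilon_n\,\frac{\hat P(\sigma'_{a^+}|\sigma'_a)}{\|\hat P(\cdot|\sigma'_a)\|}\in[0,\varepsilon_n].
\]
Theorem 1 gives (ii), the nonnegativity in (i), and a deficit of at most $2n\varepsilon_n$. It remains to choose $\varepsilon_n$.

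Fix the signal profile $\sigma$ and the payoff functions reported by the others. Let $U(\pi)=F-F_{-a}$, computed under a posterior $\pi$ from these reports and $a$'s true function. In every state $|S(z)|\le n^2M$ and $|g_a(z)|\le nM$. So $U$ is Lipschitz in the 1-norm with constant $2n^2M$.

Suppose $a$ reports the signal $\sigma_a'$ and any payoff function. Put $\pi=\rho(\sigma)$ and $\pi'=\rho(\sigma'_a,\sigma_{-a})$. Evaluated under $\pi'$, his payoff before the reward is at most $U(\pi')$. Evaluated under the true posterior $\pi$, it is therefore at most
\[
U(\pi)+3n^2M\|\pi-\pi'\|_1 .
\]
Honesty yields $U(\pi)$. In particular, misreporting only the payoff function does not pay.

For a state $\theta$, let $[\theta]$ be the set of states with the same signal distribution, and let $\pi_\theta$ be the prior conditioned on $[\theta]$. Any posterior $\rho$ is proportional to $\pi_\theta$ on $[\theta]$. Hence
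\[
\|\rho-\pi_\theta\|_1=2\sum_{\theta'\notin[\theta]}\rho(\theta')\le2\sum_{\theta'\notin[\theta]}\sqrt{\rho(\theta')/\rho(\theta)} .
\]
Take $\rho=\pi$ or $\rho=\pi'$, and condition on $\theta$ and $\sigma_a$. The expectation of each square root is at most a constant times
\[
\Big(\sum_{\varsigma}\sqrt{Q(\varsigma|\theta)Q(\varsigma|\theta')}\Big)^{2n-1}.
\]
The sum runs over signals, and it is less than one because the two distributions differ. Thus $\E[\|\pi-\pi'\|_1\mid\sigma_a]\le C_2\beta^n$ for some constants $C_2$ and $\beta<1$.

By the Cauchy-Schwarz inequality and the assumption on $\hat P$, a false signal lowers the expected reward by at least $c_2\varepsilon_n$, where $c_2>0$ does not depend on $n$. Taking $\varepsilon_n=3n^2MC_2\beta^n/c_2$ proves (i) and (iii). \qedd

\section{Discussion}

1. Incentive compatibility and individual rationality hold in expectation over the mechanism's lottery. Transfers do not depend on the draw, so the budget constraint holds for every draw. We do not know whether a deterministic mechanism can be asymptotically efficient on all thick classes.

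\medskip
2. We have not optimized the constant in Theorem 1(i), which should be read as an asymptotic statement. Theorem 1(ii) is informative as soon as $k>8$. We make no claim about the computational complexity of either mechanism.

\medskip
3. Theorem 2(ii) covers all mechanisms but assumes that there are no externalities. With externalities, charges for congestion are an additional source of revenue, and we prove only that thickness is sufficient.

\medskip
4. Theorem 3 covers only affine maximizers with equal weights. On the much smaller domain of one homogeneous good, the mechanism of \citet{McAfee} loses at most one trade. It remains open whether some other admissible mechanism has relative loss of order $1/k$ when payoffs are partner-specific on both sides. It also remains open whether externalities make the logarithm in Theorem 1(i) necessary.

\end{document}
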